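# Constant-Round Domination at Distance Three on Bounded Arboricity Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distance-$r$ dominating sets whose size is compared with the ordinary domination number $\gamma$, on graphs with a known bound $\alpha$ on the arboricity. We give a randomized LOCAL algorithm for $r=3$ with expected size at most $(1+\epsilon)\gamma$, whose number of rounds depends only on $\alpha$ and $\epsilon$. This radius is best possible: for fixed $\alpha\ge2$ and a known degree bound $\Delta$, size $O(\alpha\gamma)$ with $r=2$ takes $\Theta(\sqrt{\log\Delta/\log\log\Delta})$ rounds. For fixed $\alpha$ and $\epsilon$, we also give a deterministic constant-round CONGEST algorithm with $r=2\alpha+2$ and size at most $(2\alpha+1+\epsilon)\gamma$.

## 1 Introduction

A vertex set $S$ is *distance-$r$ dominating*, or has *radius* $r$, if every vertex is within distance $r$ of it. The minimum dominating set (MDS) problem asks for a smallest set of radius one. We denote its size by $\gamma$.

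In the LOCAL model, vertices have unique identifiers and exchange messages with their neighbors in synchronous rounds. The CONGEST model limits messages to $O(\log n)$ bits. Local computation is free in both models.

For graphs of arboricity $\alpha$, Lenzen and Wattenhofer [15] gave a randomized $O(\alpha^2)$-approximation of MDS in $O(\log n)$ rounds. Amiri [2] made it deterministic by turning a forest decomposition into a set cover instance of bounded frequency. Dory et al. [9] obtained the factor $(2\alpha+1)(1+\epsilon)$ in $O(\epsilon^{-1}\log\Delta)$ rounds, where $\Delta$ is the maximum degree. Building on Kuhn et al. [14], they also proved that any polylogarithmic factor needs $\Omega(\log\Delta/\log\log\Delta)$ rounds, already for $\alpha=2$. Alipour and Farokhnejad [1] matched this running time with one-bit messages and a nonconstant factor.

A constant factor in constant time therefore needs more structure. Heydt et al. [11] achieved it when contracting disjoint stars keeps the density bounded. Recently Amiri and Siebertz [4] obtained nearly optimal factors on excluded-minor classes, and Picavet [17] obtained them under the assumption of [11].

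#### Trading the Radius for Time

Amiri [2] goes below logarithmic time by giving up the constant approximation factor. We ask what happens if we keep the size and give up a little of the radius.

> *How many rounds does it take to find a distance-$r$ dominating set of size $O(\gamma)$ in a graph of bounded arboricity?*

We have not found this question in the literature. Work on distance-$r$ domination, such as [3], compares the output with the best set of radius $r$. That benchmark is stronger, but the algorithms need bounded expansion. A maximal set of vertices at pairwise distance at least three has radius two and size at most $\gamma$, but it cannot be computed in constant time even on cycles [16].

#### Our Contribution and the Algorithm of Amiri

All our algorithms are given an integer bound $\alpha\ge1$ on the arboricity, and $0<\epsilon\le1$ throughout. Our main result is that at radius three the running time no longer depends on $n$ or $\Delta$, and the size guarantee no longer depends on $\alpha$.

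**Theorem 1.** *There is a randomized LOCAL algorithm that, on graphs of arboricity at most $\alpha$, always outputs a distance-3 dominating set, of expected size at most $(1+\epsilon)\gamma$. Its number of rounds depends only on $\alpha$ and $\epsilon$.*

Radius two gives exactly a quadratic speedup over the lower bound for radius one.

**Theorem 2.** *Suppose that the vertices know a degree bound $\Delta$.*

*(a) For fixed $\alpha$, a deterministic CONGEST algorithm computes a distance-2 dominating set of size $O(\alpha\gamma)$ on graphs of arboricity at most $\alpha$ in $O(\sqrt{\log\Delta/\log\log\Delta})$ rounds.*

*(b) Suppose that, on graphs of arboricity at most two, the output of a randomized LOCAL algorithm has radius two with probability at least $1/2$ and has expected size at most $\gamma\operatorname{polylog}\Delta$. Then the algorithm takes $\Omega(\sqrt{\log\Delta/\log\log\Delta})$ rounds.*

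With a larger radius, we need neither randomness nor long messages.

**Theorem 3.** *There is a deterministic CONGEST algorithm that, on graphs of arboricity at most $\alpha$, computes a distance-$(2\alpha+2)$ dominating set of size at most $(2\alpha+1+\epsilon)\gamma$ in $O(\frac\alpha\epsilon\log\frac{2\alpha}\epsilon)$ rounds. For no constant radius can a deterministic constant-round LOCAL algorithm guarantee size $(2\alpha+1-\epsilon)\gamma$ on these graphs.*

The algorithms of [2, 15] restrict each vertex to a short list of possible dominators, namely itself and its parents. Computing the parents takes logarithmic time. Our constant-round algorithms also build short lists, but they first divide the vertices into doubly exponential scales. At scale $Q$ there are only $Q^{O(1)}\gamma$ relevant objects. A peeling process that gains a fixed power of $Q$ per step thus ends after constantly many steps. The extra radius lets us reduce the error at this scale to $\gamma/Q^{\Omega(1)}$, and these errors are summable.

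## 2 Notation and Tools

Let $G=(V,E)$ have arboricity at most $\alpha$, let $M$ be an MDS of $G$, and put $h=2\alpha+1$. We write $N[\cdot]$ for closed neighborhoods and $w(X)=\sum_{v\in X}w(v)$. For the analysis only, we decompose $G$ into $\alpha$ rooted forests, so that every vertex has at most $\alpha$ parents. The following count is used in [9].

**Lemma 4.** *Let $w:V\to[0,m]$, let $\theta>(\alpha+1)m$, and suppose that $w(N[u])\ge\theta$ for all $u\in H$. Then*
$$|H|\le\frac{\alpha\,w(N[H])}{\theta-(\alpha+1)m}.$$
*In particular, $|H|\le w(N[H])/m$ when $\theta=hm$.*

*Proof.* The children of each $u\in H$ weigh at least $\theta-(\alpha+1)m$. Every vertex is a child of at most $\alpha$ vertices. ∎

Part (a) of the next lemma is the algorithm of [9] with different initial weights. Part (b) combines it with the acceleration technique for covering problems from [6, 10].

**Lemma 5.** *Let $X\subseteq V$, and suppose that the vertices know some $R\ge16$ with $|X|\le R\gamma$. A deterministic CONGEST algorithm can dominate $X$ with*

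*(a) at most $(\beta h+\delta)\gamma$ vertices in $O(1+\log_\beta(R/\delta))$ rounds, for any $\beta>1$ and $0<\delta\le1$;*

*(b) $O(\alpha\gamma)$ vertices in $O(\alpha\sqrt{\log R}+\log R/\log\log R)$ rounds.*

*Proof.* Vertices outside $X$ have weight zero. In both parts, each iteration begins by adding every $u$ with $w(N[u])\ge h$ to an initially empty set $H$.

(a) Put $k=\lceil\log_\beta(R/\delta)\rceil$ and start with weight $\beta^{-k}$ on $X$. In each of $k$ iterations, the vertices of $X\setminus N[H]$ multiply their weight by $\beta$. Output $H\cup(X\setminus N[H])$.

All weights are at most one, and those on $X\setminus N[H]$ end at one. By Lemma 4, the output has size at most $w(V)$. The weights that never change sum to at most $\delta\gamma$. If some weight in $N[z]$ changes, then $w(N[z])<h$ before the last such change, so finally $w(N[z])<\beta h$. Summing over $z\in M$ gives $w(V)\le(\beta h+\delta)\gamma$.

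(b) Put $k=\lceil\sqrt{\log_2R}\rceil$ and start with weight $1/R$ on $X$. A vertex of $X\setminus N[H]$ is *live* if its weight is below $1/k$. A vertex $u$ is *hot* if the live vertices of $N[u]$ weigh at least $h/k$. In each of $hk+\lceil\log_kR\rceil$ iterations, a live vertex $v$ doubles its weight if $N[v]$ contains a hot vertex, and multiplies it by $k$ otherwise.

Weights stay below one. The value $w(N[z])$ grows only while it is below $h$, and then by at most $h$. As in (a), this gives $|H|\le w(V)\le(2h+1)\gamma$.

Whenever $u$ is hot, $w(N[u])$ grows by at least $h/k$, so $u$ is hot at most $k$ times. By Lemma 4 applied to $\min(w,1/k)$, at most $kw(V)$ vertices are ever hot. A vertex that is live at the end has doubled at least $hk$ times because of a hot vertex. Its closed neighborhood thus contains at least $h$ vertices that were ever hot. By Lemma 4 again, at most $kw(V)$ vertices are live at the end.

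Also, at most $kw(V)$ vertices have weight at least $1/k$. Hence $|X\setminus N[H]|\le2k(2h+1)\gamma$, and we dominate this set by (a) with $\beta=2$ and $\delta=1$. ∎

For the lower bound we use the cluster tree graphs of Kuhn et al.

**Theorem 6 ([14]; see Sections 3 and 4 of [7]).** *For every integer $k\ge1$ and $0<\eta\le1$, there is a graph of maximum degree at most $\lceil2(k+2)/\eta\rceil^{k+2}$ with a nonempty independent set $C$ such that:*

1. *at most $\eta|C|$ vertices lie outside $C$;*
2. *every $a\in C$ has a neighbor $a'$ such that the balls of radius $k$ around $a$ and $a'$ are isomorphic as rooted graphs.*

## 3 Randomized Algorithm for Radius Three

The algorithm builds its output $S$ in phases. It maintains a set $A$ of *active* vertices, each with a nonempty *list* $L(x)\subseteq N[x]$. Initially $A=V$ and $L(x)=N[x]$. In a phase, each active vertex either gets within distance three of $S$, or shortens its list, or *retires* with its current list.

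The analysis maintains a set $T$ that meets all active and retired lists. Initially $T=M$.

### 3.1 Shortening the Lists

Fix the state at the start of a phase and put $\tau=|T|$. For nonempty $X\subseteq V$, let
$$A(X)=\{y\in A:X\subseteq L(y)\}.$$
Let $c(X)$ be the least size of a subset of $V\setminus X$ that meets the lists of all vertices in $A(X)$. Thus $c(X)=\infty$ exactly when $X$ is itself an active list. A *core* of an active list is a nonempty proper subset of it with fewer than $h$ elements.

We want to replace each list by a core $X$ with large $c(X)$. Picavet [17], extending [11], uses such sets as covering constraints. In his setting, a slightly enlarged MDS meets all of them. This fails for bounded arboricity, as Example 1 of [11] shows. We will dispose of almost all the offending cores by sampling.

**Lemma 7.** *Let $F\ge2h$ and $1\le s<h$.*

*(a) At most $F^h\tau$ distinct active lists satisfy $c(Y)\le F$ for all their cores $Y$.*

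*(b) At most $F^h\tau$ sets $X$ of size $s$ meet $T$, have $c(X)>F$, and satisfy $c(Y)\le F$ for all nonempty $Y\subsetneq X$.*

*Proof.* Whenever $c(Y)\le F$, fix a set $\Gamma_Y$ that attains $c(Y)$. Call the singletons of $T$ *reachable*. If $Y$ is reachable and $c(Y)\le F$, call $Y\cup\{v\}$ reachable for every $v\in\Gamma_Y$. There are at most $F^{i-1}\tau$ reachable sets of size $i$.

(a) Such a list $L$ meets $T$. Let $Y$ be maximal among its reachable subsets of size at most $h$. If $Y$ were a core of $L$, then $\Gamma_Y$ would meet $L\setminus Y$, contradicting maximality. Hence $Y=L$ or $|Y|=h$. By Lemma 4, a set of size $h$ lies in $N[y]$ for at most $h$ vertices $y$. The number of lists is therefore at most
$$\Big(\sum_{i=1}^{h-1}F^{i-1}+hF^{h-1}\Big)\tau\le F^h\tau.$$

(b) Let $Y$ be a maximal reachable subset of $X$. If $Y\ne X$, then $\Gamma_Y$ is defined, and it is disjoint from $X$ by maximality. As $A(X)\subseteq A(Y)$, this gives $c(X)\le F$, a contradiction. So $X$ is reachable. ∎

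The next lemma uses the parent sets of [2, 15], but only to prove existence. The algorithm finds the set $P$ by local exhaustive search.

**Lemma 8.** *Let $p$ be a positive integer with $hp\le c(X)<\infty$. There is a set $P\subseteq A(X)$ of size $p$ such that every vertex outside $X$ lies in $L(y)$ for at most $\alpha+1$ vertices $y\in P$.*

*Proof.* For $y\in A(X)$, let $L^+(y)$ consist of the vertices of $L(y)\setminus X$ that equal $y$ or are parents of $y$. Take a maximal $P\subseteq A(X)$ whose sets $L^+(y)$ are pairwise disjoint.

For each $y\in P$, collect $L^+(y)$, or one vertex of $L(y)\setminus X$ if $L^+(y)$ is empty. By maximality, the collected vertices meet the lists of all vertices in $A(X)$. Thus $(\alpha+1)|P|\ge c(X)$, and so $|P|\ge p$.

A vertex $z\notin X$ lies in at most one set $L^+(y)$ with $y\in P$. Any other $y\in P$ with $z\in L(y)$ is a parent of $z$. Hence any $p$ vertices of $P$ will do. ∎

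Put $\lambda=8h$ and $\kappa=\lambda^h$. We now describe the main subroutine, which we call the *sieve*. Its input is a multiple $Q$ of $h$ and a family $\mathcal C_0$ of cores with $Q\le c(X)<\infty$. Put $p=Q/h$, and fix for every core $X$ a set $P(X)$ as in Lemma 8. Define
$$R_0=Q^\kappa,\qquad R_{k+1}=Q^{1/4}+R_k/Q^{1/4},\qquad d_k=pR_k/\sqrt Q.$$
For $k=0,\dots,4\kappa$, the sieve does the following.

1. Let $\mu(y)$ be the number of $X\in\mathcal C_k$ with $y\in P(X)$. Put $w(y)=\mu(y)$ if $\mu(y)\le d_k$, and $w(y)=0$ otherwise.
2. Let $Z_k=\{y:\mu(y)>d_k\}\cup\{z:w(N[z])\ge hd_k\}$.
3. A core $X\in\mathcal C_k$ is *settled* if $|Z_k\cap N[P(X)]|\ge p/(2h)$. The other cores of $\mathcal C_k$ form $\mathcal C_{k+1}$.
4. Every vertex of $Z_k$ joins $S$ independently with probability $Q^{-3/4}$. Then, for each newly settled $X$ with $S\cap N[P(X)]=\emptyset$, one vertex of $P(X)$ joins $S$.

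Note that the families $\mathcal C_k$ do not depend on the random choices.

**Lemma 9.** *Let $Q$ be sufficiently large in terms of $\alpha$. Suppose that $|\mathcal C_0|\le Q^\kappa\tau$ and that at most $Q^{1/4}\tau$ cores of $\mathcal C_0$ meet $T$. After the sieve:*

*(a) every vertex of a settled core is within distance two of $S$;*

*(b) at most $\tau/Q^{1/8}$ unsettled cores are disjoint from $T$;*

*(c) the expected number of vertices added to $S$ is at most $\tau/Q^{1/8}$.*

*Proof.* Claim (a) holds because $S$ meets $N[y]$ for some $y\in P(X)$, and $X\subseteq N[y]$.

Consider a core $X\in\mathcal C_{k+1}$ disjoint from $T$. Call $y\in P(X)$ *blocked* if $y\in Z_k$ or $L(y)\setminus X$ meets $Z_k$. The blocking vertices lie in $Z_k\cap N[P(X)]$, and each blocks at most $\alpha+2\le h$ vertices of $P(X)$. As $X$ is not settled, at least $p/2$ vertices of $P(X)$ are unblocked.

An unblocked $y$ has $w(y)=\mu(y)$. Its list contains a vertex of $T$, which lies outside $X$ and therefore outside $Z_k$. So the number of pairs $(X,y)$, with $X$ as above and $y\in P(X)$ unblocked, is at most
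$$\sum_{z\in T\setminus Z_k}w(N[z])\le hd_k\tau.$$
It follows that
$$|\{X\in\mathcal C_{k+1}:X\cap T=\emptyset\}|\le 2hd_k\tau/p=2hR_k\tau/\sqrt Q.\tag{1}$$

Assume $Q^{1/4}\ge2h$. Adding the cores that meet $T$, we get $|\mathcal C_k|\le R_k\tau$ for all $k$. By induction, $R_k\le2Q^{1/4}+Q^{\kappa-k/4}$, so $R_{4\kappa}\le3Q^{1/4}$. In the last step, the bound in (1) is thus at most $6h\tau/Q^{1/4}$. This proves (b) for large $Q$.

For (c), Lemma 4 gives
$$|Z_k|\le\frac{\mu(V)-w(V)}{d_k}+\frac{w(V)}{d_k}=\frac{p|\mathcal C_k|}{d_k}\le\sqrt Q\,\tau.$$
For a settled core $X$, at least $Q/(2h^2)$ vertices of $N[P(X)]$ take part in the sampling. Hence the expected number of added vertices is at most
$$(4\kappa+1)\,Q^{-1/4}\tau+Q^\kappa\exp\big(-Q^{1/4}/(2h^2)\big)\,\tau,$$
which is at most $\tau/Q^{1/8}$ for large $Q$. ∎

### 3.2 The Algorithm and Its Analysis

Let $q_0\ge12h^2/\epsilon$ be a multiple of $h$ such that Lemma 9 applies to all $Q\ge q_0$, and let $q_{j+1}=q_j^2$. The *score* of a core $X$ is $c(X)^{1/\lambda^{|X|}}$. Ties are broken by identifiers, so equal lists make equal choices.

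> **Algorithm 1: distance-3 domination.**
>
> Repeat lines 1–4 for $h$ phases. In each phase, $c$ and the sieve refer to the state at the start of the phase.
>
> 1. An active vertex retires if its list has no core of score at least $q_0$. Every other active vertex picks a core of its list with maximum score.
> 2. Let $\mathcal C^{s,j}$ be the family of picked cores of size $s$ and score in $[q_j,q_{j+1})$.
> 3. For all $s,j$ in parallel, run the sieve on $\mathcal C^{s,j}$ with $Q=q_j^{\lambda^s}$.
> 4. A vertex whose picked core is settled leaves $A$. Every other active vertex, including those with infinite score, replaces its list by its picked core.
>
> Then process the distinct retired lists.
>
> 5. Each list independently draws a uniform time in $\{1,\dots,K\}$, where $K=\lceil6hq_0^\kappa/\epsilon\rceil$. At that time it is *chosen*, unless it meets a list chosen at an earlier time.
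> 6. For each chosen list, add to $S$ one vertex that retired with it. Output $S$.

**Lemma 10.** *Algorithm 1 takes $O(h\kappa+K)$ rounds, and its output has radius three.*

*Proof.* Vertices with intersecting lists are within distance two of each other. Hence each list or core can be simulated by its smallest vertex, which learns the data it needs in $O(1)$ rounds per step. Every sieve has $4\kappa+1$ steps, whatever its scale. This gives the running time.

After phase $i$, active lists have at most $h-i$ elements. A singleton has no core, so no vertex is active after $h$ phases. A vertex whose core was settled is within distance three of $S$ by Lemma 9(a). The list of a retired vertex meets a chosen list, so this vertex is within distance two of $S$. ∎

**Lemma 11.** *The expected size of the output of Algorithm 1 is at most $(1+\epsilon)\gamma$.*

*Proof.* Fix a phase. We first check the hypotheses of Lemma 9 for $\mathcal C^{s,j}$. Its cores satisfy $Q\le c(X)<Q^2$.

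If a list picks $X\in\mathcal C^{s,j}$, then all cores $Y$ of this list have score below $q_j^2$. In particular, $c(Y)\le Q^{2\lambda^{h-1}}$. Lemma 7(a) then gives
$$|\mathcal C^{s,j}|\le Q^{2h\lambda^{h-1}}\tau\le Q^\kappa\tau.$$
Moreover, every nonempty $Y\subsetneq X$ satisfies $c(Y)\le q_j^{2\lambda^{s-1}}=Q^{2/\lambda}$, while $c(X)>Q^{2/\lambda}$. By Lemma 7(b), at most $Q^{2h/\lambda}\tau=Q^{1/4}\tau$ cores of $\mathcal C^{s,j}$ meet $T$.

At the end of the phase, add to $T$ one vertex of each unsettled core that misses it. A picked core of infinite score was an active list, so it already meets $T$. Thus $T$ meets all new lists.

We have $Q^{1/8}\ge q_j$ and $\sum_{s,j}1/q_j\le2h/q_0$. By Lemma 9, both the growth of $T$ and the expected growth of $S$ in this phase are at most $2h\tau/q_0$. Consequently, after all phases,
$$|T|\le(1+2h/q_0)^h\gamma\le(1+\epsilon/3)\gamma\le2\gamma,$$
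and the sieves add at most $4h^2\gamma/q_0\le\epsilon\gamma/3$ vertices to $S$ in expectation.

All cores $Y$ of a retiring list have $c(Y)\le q_0^{\lambda^{h-1}}$. By Lemma 7(a), at most $q_0^\kappa\tau$ distinct lists retire in a phase, and so at most $2hq_0^\kappa\gamma$ retire in total.

Say that a chosen list *collides* if it meets another chosen list. The chosen lists that do not collide are pairwise disjoint, so there are at most $|T|$ of them.

To bound the collisions, fix the times of all lists except one list $L$, and run line 5 without $L$. Let $i$ be the first time, if any, at which a list meeting $L$ is chosen. If $L$ draws an earlier time, or $i$ does not exist, then $L$ is chosen and no other list meeting it is. If $L$ draws a later time, it is not chosen. So $L$ collides with probability at most $1/K$, and the expected number of colliding lists is at most $2hq_0^\kappa\gamma/K\le\epsilon\gamma/3$.

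The three contributions sum to at most $(1+\epsilon)\gamma$. ∎

*Proof of Theorem 1.* Combine Lemmas 10 and 11. The numbers $h$, $\kappa$ and $K$ depend only on $\alpha$ and $\epsilon$. ∎

## 4 The Complexity of Radius Two

The upper bound first sparsifies and then solves, as is common for ruling sets [12].

*Proof of Theorem 2(a).* Assume $\Delta\ge16$, and put $t=\lceil\sqrt{\log\Delta/\log\log\Delta}\rceil$ and $\beta=(\Delta+1)^{1/t}$. Since $|V|\le(\Delta+1)\gamma$, Lemma 5(a) gives a dominating set $X$ of size at most $(\beta h+1)\gamma$ in $O(t)$ rounds.

Now dominate $X$ by Lemma 5(b), with $R=\max(16,\beta h+1)$. As $\log R=O(\sqrt{\log\Delta\log\log\Delta})$, this also takes $O(t)$ rounds. The result has radius two. ∎

For the lower bound we take a product of two cluster tree graphs with very different degrees. As in [9], we use several copies and join corresponding vertices to a common neighbor.

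*Proof of Theorem 2(b).* Suppose that the algorithm takes $t\ge2$ rounds and has expected output size at most $\rho\gamma$, where $\rho\ge2$. Put $\eta=1/(60\rho)$, $m=\lceil1/\eta\rceil$ and $k=t+2$.

Let $G_1=(V_1,E_1)$ and $C_1$ come from Theorem 6 with parameters $k$ and $\eta$, and let $\Delta_1$ be the maximum degree of $G_1$. Let $G_2=(V_2,E_2)$ and $C_2$ come from Theorem 6 with parameters $k$ and $\eta/\Delta_1$. We define a graph $G$ with four levels.

| Level | Vertices | Neighbors on the next level |
|---|---|---|
| 0 | $(f,e,i)\in E_1\times E_2\times[m]$ | $(f,x,i)$ for $x\in e$ |
| 1 | $(f,x,i)\in E_1\times V_2\times[m]$ | $(a,x,i)$ for $a\in f$ |
| 2 | $(a,x,i)\in V_1\times V_2\times[m]$ | $(a,x)$ |
| 3 | $(a,x)\in V_1\times V_2$ | none |

Directing the edges towards higher levels gives an acyclic orientation with out-degree at most two. Hence $G$ has arboricity at most two. Its maximum degree is $(\rho t)^{O(t^2)}$.

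Put $\nu=m|C_1||C_2|$. Take all of level 3, the vertices of level 2 with $a\notin C_1$, and the vertices of level 1 with $x\notin C_2$. They dominate $G$, because $C_1$ and $C_2$ are independent. Since $|V_j|\le2|C_j|$ and $|E_1|\le\Delta_1|C_1|$, we obtain
$$\gamma\le4\eta\nu+2\eta\nu+\eta\nu=7\eta\nu.$$

Suppose that the maximum degree of $G$ is at most $\Delta$. Run the algorithm on $G$ with uniformly random identifiers and port numbers, and let $S$ be its output.

Fix $a\in C_1$, $x\in C_2$ and $i\in[m]$, and put $f=aa'$ and $e=xx'$. Applying the isomorphism of Theorem 6 to the second coordinate shows that $v=(f,x,i)$ and $v'=(f,x',i)$ have isomorphic balls of radius $t+2$. So $S$ is equally likely to meet $N[v]$ and $N[v']$. The union of these two sets is the ball of radius two around $(f,e,i)$. Therefore
$$\mathbb E|S\cap N[v]|\ge1/4.$$

The isomorphism in the first coordinate shows that the neighbors $(a,x,i)$ and $(a',x,i)$ of $v$ are equally likely to lie in $S$. Hence the set
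$$B_{a,x,i}=N[v]\setminus\{(a',x,i)\}$$
contains at least $1/8$ vertices of $S$ in expectation. These $\nu$ sets are pairwise disjoint, again because $C_1$ and $C_2$ are independent. Thus
$$\mathbb E|S|\ge\nu/8\ge\gamma/(56\eta)>\rho\gamma,$$
a contradiction. So $\Delta<(\rho t)^{O(t^2)}$, which gives the claim for $\rho\le\operatorname{polylog}\Delta$. ∎

## 5 Deterministic Algorithm with Short Messages

### 5.1 A Substitute for the Forest Decomposition

We run a peeling process like that of Barenboim and Elkin [5] for only ten steps at each scale. The resulting lists may be wrong for many vertices, but these vertices have small total weight. Put
$$b_0=4\alpha^2,\qquad b_{j+1}=b_j^2,\qquad D_j=b_j^4.$$

**Lemma 12.** *In $O(1)$ deterministic CONGEST rounds, one can compute a set $U$ with $|U|\le D_0\gamma$, weights $w:V\to[0,1/D_0]$, and for each vertex a list of at most $\alpha$ of its neighbors, such that:*

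*(a) every $N[x]$ contains a vertex $u$ with $u\in U$ or $w(N[u])\ge1$;*

*(b) the vertices whose lists miss $M$ have total weight at most $\gamma$.*

*Proof.* Every vertex $x$ elects some $u\in N[x]$ that maximizes $|N[u]|$. If $|N[u]|<D$, then $x$ is dominated by some $z\in M$ with $|N[z]|<D$. So for any $D$, at most $D\gamma$ elected vertices have $|N[u]|<D$.

Let $U$ consist of the elected vertices with $|N[u]|<D_0$. An elected vertex with $D_j\le|N[u]|<D_j^2$ marks $D_j$ vertices of $N[u]$ with the scale $j$. Let $W_j$ be the set of vertices whose smallest mark is $j$, and give them weight $1/D_j$. Unmarked vertices get weight zero and an empty list. This ensures (a), and $|W_j|\le D_j^3\gamma$.

We process all scales in parallel. Fix $j$, and write $b=b_j$ and $W^0=W_j$. For $i=0,\dots,9$, put
$$B^i=\{u:|N[u]\cap W^i|\ge b^2\}.$$
A vertex of $W^i$ with at most $\alpha$ neighbors in $B^i$ takes these neighbors as its list. The other vertices of $W^i$ form $W^{i+1}$. The vertices of $W^{10}$ get empty lists. Each vertex needs to hear about $B^i$ only for its own scale, so the messages are short.

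By Lemma 4, $|B^i|\le2\alpha|W^i|/b^2$. Every vertex of $W^{i+1}$ is a parent of some vertex of $B^i$. Hence $|W^{i+1}|\le\alpha|B^i|\le|W^i|/b$. As $|W^0|\le b^{12}\gamma$, we get $|W^{10}|\le b^2\gamma$.

Suppose that $y\notin M$ receives, in step $i$, a list that misses $M$. Then $y$ has a neighbor $z\in M\setminus B^i$. For fixed $z$, let $i_0$ be the first step with $z\notin B^{i_0}$. All such $y$ lie in $N[z]\cap W^{i_0}$, which has fewer than $b^2$ elements.

Counting also $W^{10}$ and $M$, at most $3b^2\gamma$ vertices of $W_j$ have lists that miss $M$. Their weight over all scales is at most $\sum_j3\gamma/b_j^2\le\gamma$. ∎

### 5.2 The Algorithm and Its Analysis

We treat the positions of the lists one at a time. This is a weighted relative of the proposal method that Kuhn et al. [13] use for ruling sets of line graphs.

> **Algorithm 2: distance-$(2\alpha+2)$ domination.**
>
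> 1. Compute $U$, $w$ and the lists by Lemma 12. Order each list arbitrarily.
> 2. For $i=1,\dots,\alpha$, every vertex $u$ considers the vertices whose $i$-th list entry is $u$. If they weigh at least one, $u$ keeps an inclusion-minimal subset of weight at least one and sets the other weights in this group to zero.
> 3. Let $H=\{u:w(N[u])\ge1\}$.
> 4. Dominate $U\cup H$ by Lemma 5(a), with $R=D_0+2\alpha h$, $\beta=1+\epsilon/(2h)$ and $\delta=\epsilon/2$. Output the resulting set.

**Lemma 13.** *The set $U\cup H$ has radius $2\alpha+1$ and size at most $(D_0+2\alpha h)\gamma$.*

*Proof.* Call $u$ *heavy* if $w(N[u])\ge1$. Suppose that $u$ stops being heavy in some iteration of line 2. Then some vertex $u'$ has set a weight in $N[u]$ to zero, so $u'$ is within distance two of $u$. The groups in one iteration are disjoint, so the subset kept by $u'$ makes $u'$ heavy after this iteration. Every initially heavy vertex is therefore within distance $2\alpha$ of $H$, and Lemma 12(a) gives the radius.

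From iteration $i$ on, the vertices whose $i$-th entry is a given $z\in M$ weigh at most two. Together with Lemma 12(b), this shows that finally $w(V)\le2\alpha\gamma+\gamma=h\gamma$. Since $(\alpha+1)/D_0\le1/2$, Lemma 4 gives $|H|\le2\alpha h\gamma$. ∎

*Proof of Theorem 3.* By Lemmas 13 and 5(a), the output has radius $2\alpha+2$ and size at most $(h+\epsilon)\gamma$. Lines 1–3 take $O(\alpha)$ rounds. As $R=O(\alpha^8)$, line 4 takes $O(\frac\alpha\epsilon\log\frac{2\alpha}\epsilon)$ rounds.

The lower bound follows from the Ramsey argument of [8], which gives the case of radius one in [4]. Consider a deterministic $t$-round algorithm for radius $r$. Let $G$ be the $\alpha$-th power of an $n$-vertex path, with ports numbered by offset. It has arboricity at most $\alpha$ and $\gamma=\lceil n/h\rceil$.

Put $\ell=\alpha(t+1)$. If the identifiers increase along $2\ell+1$ consecutive vertices, the output of the middle vertex is a function of the set of these identifiers. Fix $m>2(\ell+\alpha r)$. By Ramsey's theorem, all but $O_m(1)$ of the identifiers $1,\dots,n$ can be split into sets of size $m$ on each of which this function is constant. Place each such set, in increasing order, on a block of consecutive vertices.

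The $m-2\ell$ inner vertices of a block all give the same output. They include a ball of radius $r$, so they are all selected. The output thus has size at least $(1-2\ell/m)(n-O_m(1))$. This exceeds $(h-\epsilon)\gamma$ if we take first $m$ and then $n$ large enough. ∎

## 6 Conclusion and Open Problems

On graphs of any fixed arboricity $\alpha\ge2$, three is the smallest radius at which a randomized constant-round algorithm can dominate with $O(\gamma)$ vertices in expectation. At that radius, the constant factor can be made $1+\epsilon$.

We do not know the smallest radius for deterministic constant-round algorithms. It lies between $3$ and $2\alpha+2$, and the first question is whether it must grow with $\alpha$. We also do not know whether radius three can be reached in constant time with short messages. Finally, the running time in Theorem 1 is a rapidly growing function of $\alpha$, and it would be good to make it polynomial.
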